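# Optimal trade execution with stochastic liquidity: wait and buy regions beyond convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor must buy a large position in a block-shaped order book with deterministic resilience and continuous, randomly changing depth. Fruth, Schöneborn, and Urusov obtained a unique optimal strategy, with one wait region and one buy region, under a drift condition that makes the cost convex. We reach the same conclusion when depth is driven by Brownian motion and the squared sensitivity of its logarithm to the noise has a deterministic bound below the resilience. Depth need not be Markovian, and the cost need not be convex. The constant in this bound is the best possible one that does not depend on the horizon. For geometric Brownian motions with deterministic time-dependent coefficients and constant resilience $\rho$, we find the exact threshold for each horizon $T$: all such models with volatility at most $\bar\sigma$ have the wait region / buy region structure if and only if $\bar\sigma^2(1-e^{-\rho T})\le\rho$. Discrete time models outside our assumptions can have arbitrarily many buy regions.

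## 1 Introduction

The depth of an order book moves randomly during the execution of a large order. A buyer must therefore keep deciding whether to trade now or to wait. The natural rule is to buy when the remaining position is large relative to the current price deviation, and to wait otherwise. This is called wait region / buy region (WR-BR) structure.

Fruth, Schöneborn, and Urusov (2019), henceforth FSU, showed that this rule can fail. Their main theorem gives the rule, and a unique optimal strategy, when the inverse depth is a diffusion $dK=\mu\,dt+\sigma\,dW$ that satisfies two moment conditions and

$$\eta:=\frac{2\rho}{K}+\frac{\mu}{K^2}-\frac{\sigma^2}{K^3}>0. \tag{1}$$

Here $\rho$ is the resilience. Condition (1) makes the cost convex, but it excludes, for example, every nondegenerate exponential Ornstein–Uhlenbeck model. FSU ask how far beyond convexity the structure survives, and whether several buy regions can occur.

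We show that (1) can be replaced by a bound on the noise alone. Suppose that $K$ is a continuous functional of a Brownian motion, and that a unit shock at time $t$ changes all later values of $\log K$ by at most a deterministic amount $L_t$. If

$$L_t^2\le\rho_t,$$

then an optimal strategy exists and WR-BR structure holds, in discrete and in continuous time. If the inequality is strict, the strategy is unique. In the exponential Ornstein–Uhlenbeck model $L$ is the volatility, and the speed of mean reversion and the continuous seasonal pattern are arbitrary.

The bound cannot be weakened to $L^2\le C\rho$ for any $C>1$. This follows from an exact, horizon-dependent threshold for geometric Brownian motions. We also answer the second question of FSU with examples that have four trading dates.

Work on execution with stochastic liquidity falls into two groups. In the first, which includes Almgren (2012), price impact is instantaneous and strategies are absolutely continuous. In the second, which goes back to the deterministic model of Obizhaeva and Wang (2013) and contains this paper, impact decays at a finite rate.

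Within the second group, Ackermann, Kruse, and Urusov (2021a, 2021b, 2024) treat stochastic depth and resilience with trading in both directions. Their problem is linear-quadratic and lacks the monotonicity constraint that creates a wait region. Becherer, Bilarev, and Frentrup (2018) solve an infinite horizon problem in which the noise enters the consumed volume. Chevalier, Hafsi, Ly Vath, and Pulido (2025) combine a stochastic volume effect with a regime-switching book and study the connectedness of the free boundary. In these last two papers resilience acts on volume, whereas here it acts on the price deviation.

Section 2 compares our results with the closest earlier ones. Sections 3 and 4 introduce the model and WR-BR structure. The main theorem is in Section 5, and examples follow in Section 6. Section 7 treats sharpness and multiple buy regions, and Section 8 concludes. The longer proofs are in Appendices A–D.

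## 2 Connection to previous work

**Model.** We use the one-sided model of FSU, without the Markov assumption.

**Topic 1: Existence, uniqueness and structure.** Theorem 5.2 below contains Theorem 5.2 of FSU. From their proof we take the quadratic representation of the cost and the use of a Komlós-type theorem.

For continuous deterministic depth, WR-BR structure is due to Fruth, Schöneborn, and Urusov (2014). Bank and Fruth (2014, Theorem 3.4) convexify the deterministic problem by passing to the decreasing envelope of resilience-adjusted depth. Our reduction is a stochastic version of their idea. Their argument postpones trades along a known liquidity path. With random depth, the benefit of postponing depends on the covariance between future depth and future cost. The new step is to control this covariance and to absorb it in the discount rate of a Snell envelope.

**Topic 2: Failure of the structure.** FSU give a two-scenario counterexample and a numerical Cox–Ingersoll–Ross (CIR) counterexample, both with three dates. They report that the thesis of Fruth (2011) contains a two-scenario example in continuous time, a three-date example for geometric Brownian motion (GBM), and further sufficient conditions for GBM. Our counterexample is a diffusion in continuous time and works for every volatility bound above the threshold. We have not had access to the thesis, so parts (ii) and (iii) of Theorem 7.1, and the induction used for them, may overlap with it.

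## 3 Model description

We work on a filtered probability space satisfying the usual conditions and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The initial time is $0$. Other initial times are covered by restarting the model.

**Standing Assumption.**

(i) $K$ is adapted, continuous and strictly positive, $K_0=\kappa$ is deterministic, and $\mathbb E\sup_{t\le T}K_t<\infty$.

(ii) $\rho:[0,T]\to(0,\infty)$ is deterministic and integrable.

Put $\alpha_t=\exp(-\int_0^t\rho_s\,ds)$. The set $\mathbb T$ of trading times is either $[0,T]$ or a finite grid $0=t_0<\dots<t_N=T$. On a grid, only the values of $K$ at the grid points matter.

The set $\mathcal A(x)$ of strategies consists of the nonnegative random measures $\Theta$ on $\mathbb T$ with total mass $x$ such that $\Theta([0,t])$ is $\mathcal F_t$-measurable for each $t$. For an initial deviation $\delta\ge0$, the deviation and the expected cost are

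$$D_t=\alpha_t\Big(\delta+\int_{[0,t)}\frac{K_s}{\alpha_s}\,d\Theta_s\Big),\qquad J(\delta,\Theta)=\mathbb E\int_{[0,T]}\Big(D_t+\frac{K_t}{2}\Theta(\{t\})\Big)d\Theta_t .$$

Equivalently,

$$J(\delta,\Theta)=\mathbb E\Big[\delta\int\alpha_t\,d\Theta_t+\frac12\iint K_{s\wedge t}\frac{\alpha_{s\vee t}}{\alpha_{s\wedge t}}\,d\Theta_s\,d\Theta_t\Big]. \tag{2}$$

The value function is

$$U(\delta,x)=\inf_{\Theta\in\mathcal A(x)}J(\delta,\Theta)=\inf_{\Theta\in\mathcal A(1)}\Big\{\delta x\,\mathbb E\int\alpha\,d\Theta+x^2J(0,\Theta)\Big\}.$$

The last expression shows that $U$ is continuous and homogeneous of degree two. It is concave in $\delta$, with slopes in $[\alpha_Tx,x]$, and $U(0,1)>0$.

## 4 Definition of WR-BR structure

The following definition is that of FSU.

**Definition 4.1** (WR-BR structure). The inner buy region is

$$Br=\Big\{y>0:\ U(1,y)=U(1+\kappa\xi,y-\xi)+\big(1+\tfrac\kappa2\xi\big)\xi\ \text{ for some }\xi\in(0,y)\Big\}.$$

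The problem has *WR-BR structure* if $Br=(c,\infty)$ for some $c\in[0,\infty]$. A Markov model has WR-BR structure if this holds for every initial time and state.

It is convenient to encode the definition in a function of one variable. For $z\in[0,1]$ let

$$G(z):=\frac{\kappa z^2}{2}+U(\kappa z,1-z)=\inf\{J(0,\Theta):\Theta\in\mathcal A(1),\ \Theta(\{0\})\ge z\}. \tag{3}$$

The second equality follows from (2). The function $G$ is continuous and nondecreasing.

**Lemma 4.2** (Buy regions are flat pieces). We have $y\in Br$ if and only if $G$ is constant on a right neighbourhood of $1/(1+\kappa y)$. Hence WR-BR structure holds if and only if, for some $z^*\in[0,1]$, $G$ is constant on $[0,z^*]$ and strictly increasing on $[z^*,1]$.

*Proof.* With $H=x+\delta/\kappa$, homogeneity gives

$$U(\delta,x)+\frac{\delta^2}{2\kappa}=H^2G\Big(\frac{\delta}{\kappa H}\Big).$$

A block trade leaves $H$ unchanged, and its cost is the increase of $\delta^2/(2\kappa)$. This proves the first claim. The second follows by continuity, with $z^*=1/(1+\kappa c)$. ∎

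## 5 The WR-BR theorem

**Assumption 5.1.** One of the following holds.

**(a)** (Convex case.) The process $\alpha^2/K$ is a supermartingale.

**(b)** (Resilience dominates noise.) The space is the Wiener space of an $m$-dimensional Brownian motion $W$, with its augmented filtration. There is a deterministic Borel function $L\ge0$ with $L^2\le\rho$ a.e. such that, for every $t$ and every $h=\int_0^\cdot\dot h_s\,ds$ with $\dot h\in L^2([0,T];\mathbb R^m)$,

$$|\log K_t(\omega+h)-\log K_t(\omega)|\le |h|_L:=\int_0^TL_s|\dot h_s|\,ds\quad\text{a.s.} \tag{4}$$

We say that the assumption holds *strictly* if, in (a), the increasing part of the Doob–Meyer decomposition is strictly increasing, or if, in (b), $L^2<\rho$ a.e.

**Theorem 5.2** (WR-BR theorem). Let Assumption 5.1 hold. Then, in discrete and in continuous time, an optimal strategy exists for all $\delta,x\ge0$, and the problem has WR-BR structure. If the assumption holds strictly, the optimal strategy is unique.

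For a diffusion, the drift of $\alpha^2/K$ is $-\alpha^2\eta$. A positive local supermartingale is a supermartingale, so (1) implies that (a) holds strictly. The moment conditions of FSU imply $\mathbb E\sup K<\infty$. Their theorem is therefore a special case. The main addition is case (b).

The theorem follows from Propositions 5.6 and 5.7 below. All statements in the rest of this section are proved in Appendix B.

### 5.1 Reduction to a convex problem

In case (a) let $\hat K=K$. In case (b) define the *effective illiquidity* $\hat K$ by

$$\frac1{\hat K_t}=\operatorname*{ess\,sup}_{\tau\ge t}\ \mathbb E_t\Big[\exp\Big(-\int_t^\tau(\rho_s+L_s^2)\,ds\Big)\frac1{K_\tau}\Big],\qquad t\in\mathbb T, \tag{5}$$

where $\tau$ ranges over $\mathbb T$-valued stopping times. Then $\hat K\le K$. Let $\hat J$ and $\hat U$ be the cost and the value function with $\hat K$ in place of $K$. By (2), $\hat J\le J$, with equality for strategies carried by the set $\{\hat K=K\}$.

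The discount rate in (5) has to meet two demands. It is at most $2\rho$, which makes the new problem convex.

**Lemma 5.3** (Convexity). Under Assumption 5.1, $\hat K$ has a continuous version on $\mathbb T$, and $\hat J(\delta,\cdot)$ is convex on $\mathcal A(x)$. It is strictly convex if the assumption holds strictly.

The rate also exceeds $\rho$ by enough to offset any adverse covariance between future depth and future cost. As a result, the additional depth is of no use to the investor.

**Proposition 5.4** (Discrete time: the reduction is exact). Under Assumption 5.1, $\hat U=U$ on every grid.

**Proposition 5.5** (Continuous time: the reduction is exact). Under Assumption 5.1, $\hat U=U$ for $\mathbb T=[0,T]$.

### 5.2 Existence of a unique optimal strategy

**Proposition 5.6** (Existence and uniqueness). Under Assumption 5.1, some minimizer of $\hat J$ is carried by $\{\hat K=K\}$ and minimizes $J$. If the assumption holds strictly, it is the only minimizer of $J$.

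### 5.3 Wait and buy region structure

**Proposition 5.7** (WR-BR structure). Let Assumption 5.1 hold. If $\hat K_0=\kappa$, then $G$ is convex. If $\hat K_0<\kappa$, then $Br$ is empty. In both cases the problem has WR-BR structure.

## 6 Example models with WR-BR structure

In the examples for case (b), the moment condition of the Standing Assumption is automatic; see Appendix A.

**Proposition 6.1** (Factor models). Let $X$ be a strong solution, with values in $O\subset\mathbb R^m$ and deterministic starting point, of $dX_t=b(t,X_t)\,dt+dW_t$. Suppose that, for some $\beta\ge0$,

$$(b(t,x)-b(t,x'))\cdot(x-x')\le\beta|x-x'|^2,\qquad x,x'\in O.$$

Let $K_t=\exp f(t,X_t)$, where $f$ is continuous and $\ell$-Lipschitz in $x$. Then (4) holds with $L_t=\ell e^{\beta(T-t)}$.

*Proof.* The process $X(\cdot+h)$ solves the same equation with the additional drift $\dot h$. Hence $\Delta=X(\cdot+h)-X$ is absolutely continuous and $\frac d{dt}|\Delta|\le\beta|\Delta|+|\dot h|$. Gronwall's lemma gives the claim. ∎

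In the following examples $\rho$ is constant, and a strict inequality in the bound on $\sigma$ gives uniqueness.

**Example 6.2** (Exponential Ornstein–Uhlenbeck case). Let $K_t=\exp(f(t)+\sigma X_t)$, where $dX=-\theta X\,dt+dW$, $\theta,\sigma>0$, and $f$ is continuous. Theorem 5.2 applies, for every initial time and state, whenever $\sigma^2\le\rho$.

In continuous time the cost in this model is never convex. To see this, take $0<s<t$ with $2e^{-\rho(t-s)}>1$ and $B=\{X_s>n\}$. Consider two strategies that agree outside $B$ and, on $B$, buy one share at $s$ and at $t$ respectively. The quadratic term of (2), evaluated at their difference, is

$$\tfrac12\,\mathbb E\big[1_B\big(K_s+K_t-2e^{-\rho(t-s)}K_s\big)\big].$$

This is negative for large $n$, because $\mathbb E_sK_t/K_s\to0$ as $X_s\to\infty$.

**Example 6.3** (CIR case). Let $dV=\theta(\bar V-V)\,dt+\sigma\sqrt V\,dW$ with $V_0>0$ and $2\theta\bar V\ge\sigma^2>0$. For $K=V$, case (a) covers $\sigma^2/\bar V\le\theta\le2\rho$, whereas FSU require $2\sigma^2/\bar V<\theta\le2\rho$.

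With a positive floor, the upper bound on $\theta$ disappears. Let $K=\underline K+V$ with $\underline K>0$. The process $X=2\sqrt V/\sigma$ has a decreasing drift, and $\log(\underline K+\sigma^2x^2/4)$ has Lipschitz constant $\sigma/(2\sqrt{\underline K})$. So case (b) holds if $\sigma^2\le4\rho\underline K$.

**Example 6.4** (Gaussian case with memory). Let $\log K_t=f(t)+\sigma\int_0^t(t-s)^{H-1/2}dW_s$ with $f$ continuous and $H\in(1/2,1)$. This model is not Markovian. Condition (4) holds with $L_s=\sigma(T-s)^{H-1/2}$, so case (b) applies if $\sigma^2T^{2H-1}\le\rho$. The choice $\sigma=0$ gives every continuous deterministic $K$.

## 7 Sharpness and counterexamples

### 7.1 The exact threshold for geometric Brownian motion

In this subsection

$$dK_t=K_t(\mu_t\,dt+\sigma_t\,dW_t) \tag{6}$$

with bounded deterministic Borel functions $\mu$ and $\sigma$. Then (4) holds with $L=|\sigma|$. For these models WR-BR structure extends beyond Theorem 5.2. The next result concerns the structure only, and makes no claim about existence or uniqueness.

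**Theorem 7.1** (GBM case). Model (6) has WR-BR structure, in discrete and in continuous time, under each of the following conditions:

(i) $\sigma_t^2\big(1-e^{-\int_t^T\rho_s\,ds}\big)\le\rho_t$ for a.e. $t$;

(ii) $\rho+\mu\ge0$ a.e.;

(iii) $\rho+\mu\le0$ a.e.

In particular, it has WR-BR structure whenever $\rho$, $\mu$ and $\sigma$ are constant.

**Theorem 7.2** (Sharpness). Let $\rho$ be constant and $\bar\sigma^2(1-e^{-\rho T})>\rho$, where $\bar\sigma>0$. There are piecewise constant $\mu$ and $\sigma$, with $0\le\sigma\le\bar\sigma$, for which model (6) does not have WR-BR structure in continuous time.

Thus, for constant $\rho$, all models (6) with $|\sigma|\le\bar\sigma$ have WR-BR structure in continuous time if and only if $\bar\sigma^2(1-e^{-\rho T})\le\rho$. Taking $T$ large shows that Theorem 5.2 becomes false if $L^2\le\rho$ is replaced by $L^2\le C\rho$ with $C>1$.

### 7.2 Multiple buy regions

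**Proposition 7.3** (Arbitrarily many buy regions). For every $n$ there is a model with four trading dates and finitely many scenarios in which $Br$ has at least $n$ connected components.

Theorem 7.1 is proved in Appendix C, and the other two results in Appendix D.

## 8 Concluding discussions

### Summary

Convexity of the cost is not needed for a unique optimal strategy with WR-BR structure. For continuous Brownian liquidity, it suffices that resilience exceeds the squared sensitivity of log-liquidity to the noise. The investor can then solve a convex problem whose depth comes from one optimal stopping problem, and she trades only when this effective depth equals the true depth.

### Follow-up questions and open problems

- Is the optimal strategy unique when $L^2=\rho$?
- What is the exact finite horizon threshold for general functionals satisfying (4)?
- When does the CIR model without a floor have WR-BR structure for $\theta>2\rho$? Neither case of Assumption 5.1 covers it.

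## A Auxiliary results

We use three published facts.

**(F1)** (Kabanov 1999, Lemma 3.5.) A sequence of adapted random measures on $[0,T]$ with uniformly bounded total mass has a subsequence whose Cesàro means converge weakly, almost surely, to an adapted random measure. For a sequence in $\mathcal A(x)$ the limit lies in $\mathcal A(x)$, since $\mathbb T$ is compact.

**(F2)** (Karatzas and Shreve 1998, Appendix D.) The Snell envelope of a nonnegative continuous adapted process with integrable supremum has a càdlàg version whose Doob–Meyer increasing part is continuous. In a Brownian filtration the envelope is therefore continuous.

**(F3)** (Bogachev 1998, Section 4.5.) Let $F$ be a finite random variable on Wiener space with $|F(\cdot+h)-F|\le C\|\dot h\|_{L^2}$ a.s. for each $h$. Then $F$ has exponential moments of all orders.

Applied to $\sup_t|\log K_t|$, (F3) shows that in case (b) both $\sup K$ and $\sup 1/K$ have moments of all orders.

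**Lemma A.1** (Continuity and approximation). If $\Theta^n\to\Theta$ weakly a.s. in $\mathcal A(x)$, then $J(\delta,\Theta^n)\to J(\delta,\Theta)$. Along nested grids with vanishing mesh, the value functions decrease to the continuous time value function.

*Proof.* The integrands in (2) are continuous and bounded by $1$ and $\sup K$. The first claim follows by dominated convergence. For the second, postpone each purchase of a given strategy to the next grid point. This preserves adaptedness, and the resulting strategies converge weakly to the given one. ∎

By monotone convergence, the dynamic programming principle at a deterministic time carries over from grids to continuous time.

In case (b), let $\mathcal L$ be the class of random variables $F>0$ such that $F(\cdot+h)\le e^{|h|_L}F$ a.s. for every $h$. Shifts preserve null sets by the Cameron–Martin theorem. The class is stable under positive multiples, maxima and reciprocals. It is also stable under conditional expectation of integrable members, because independence of increments gives

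$$(\mathbb E_tF)(\cdot+h)=\mathbb E_t\big[F(\cdot+h_{\cdot\wedge t})\big]. \tag{7}$$

**Lemma A.2** (Covariance bound). If $F,F'\in\mathcal L$ are square integrable and $\mathcal F_t$-measurable, then for $s<t$

$$\mathbb E_s[FF']\ge e^{-\int_s^tL_u^2\,du}\ \mathbb E_sF\ \mathbb E_sF'.$$

*Proof.* Write $M_u=\mathbb E_uF=\mathbb EF+\int_0^u\phi\cdot dW$. We first derive the Clark–Ocone type bound $|\phi|\le LM$. Fix $u<u'$, $B\in\mathcal F_u$ and a unit vector $e$. The Cameron–Martin formula with $\dot h=\varepsilon e1_{(u,u']}$, $\varepsilon>0$, gives

$$\mathbb E\Big[1_BF\,e^{\varepsilon e\cdot(W_{u'}-W_u)-\varepsilon^2(u'-u)/2}\Big]=\mathbb E[1_BF(\cdot+h)]\le e^{\varepsilon\int_u^{u'}L}\,\mathbb E[1_BF].$$

Differentiating at $\varepsilon=0$ yields

$$\mathbb E\Big[1_B\int_u^{u'}e\cdot\phi_v\,dv\Big]\le\mathbb E\Big[1_B\int_u^{u'}L_vM_v\,dv\Big].$$

The sets $B\times(u,u']$ form a semiring that generates the predictable $\sigma$-field on $\Omega\times(0,T]$. Using countably many $e$, we obtain $|\phi|\le LM$ a.e.

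The same bound holds for $M'_u=\mathbb E_uF'$. By Itô's formula, $e^{\int_0^\cdot L^2}MM'$ is a local submartingale. Its supremum is integrable by Doob's inequality, so it is a submartingale. ∎

## B Proof of the WR-BR theorem

**Proof of Lemma 5.3.** Put $Z=\alpha^2/\hat K$. In case (b),

$$Z_t=e^{-\int_0^t(\rho-L^2)}S_t,$$

where $S$ is the Snell envelope on $\mathbb T$ of $e^{-\int_0^\cdot(\rho+L^2)}/K$. Together with (F2), this shows that in both cases $Z$ is a positive supermartingale that is continuous on $\mathbb T$. If the assumption holds strictly, the increasing part $C$ of $Z$ is strictly increasing in continuous time, and $\mathbb E_{t_n}Z_{t_{n+1}}<Z_{t_n}$ on a grid.

Let $\Theta,\Theta'\in\mathcal A(x)$ and $\Psi=\Theta-\Theta'$. For $\nu\in(0,1)$, formula (2) gives

$$\nu\hat J(\delta,\Theta)+(1-\nu)\hat J(\delta,\Theta')-\hat J\big(\delta,\nu\Theta+(1-\nu)\Theta'\big)=\tfrac12\nu(1-\nu)Q,$$

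where

$$Q=\mathbb E\int_{[0,T]}Z\,d(Y^2),\qquad Y_t=\int_{[0,t]}\frac{\hat K_s}{\alpha_s}\,d\Psi_s,\qquad Y_{0-}=0.$$

Since $Z\,d(Y^2)=\alpha(Y_-+Y)\,d\Psi$, the total variation of this measure is at most a constant times $\sup K$.

On a grid, this bound and the supermartingale property show inductively that each $Z_{t_n}Y_{t_n}^2$ is integrable. Summation by parts gives

$$Q=\mathbb E\Big[Z_TY_T^2+\sum_{n<N}\big(Z_{t_n}-\mathbb E_{t_n}Z_{t_{n+1}}\big)Y_{t_n}^2\Big].$$

In continuous time, $\int_{[0,t]}Z\,d(Y^2)=Z_tY_t^2-\int_0^tY_-^2\,dZ$. Localize the martingale part and take expectations. Dominated convergence on the left and Fatou's lemma on the right give

$$Q\ge\mathbb E\Big[Z_TY_T^2+\int_0^TY^2\,dC\Big].$$

In both settings $Q\ge0$. Under the strict assumption, $Q=0$ forces the right-continuous process $Y$ to vanish, and hence $\Psi=0$. ∎

**Proof of Proposition 5.4.** Only case (b) needs proof. We write $n$ for $t_n$ and put

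$$\hat q_n=1/\hat K_n,\qquad a_n=\alpha_{n+1}/\alpha_n,\qquad b_n=e^{-\int_{t_n}^{t_{n+1}}L^2}\ge a_n .$$

Then $\hat q_N=1/K_N$ and

$$\hat q_n=\max\{1/K_n,\ a_nb_n\,\mathbb E_n\hat q_{n+1}\}. \tag{8}$$

Hence $\hat q_n$ and $\hat K_n$ are square integrable members of $\mathcal L$.

*Step 1: dynamic programming.* Let $\hat U_n(\delta,x)$ be the conditional value function of the $\hat K$-model at date $n$, and put

$$V_n(\delta,x)=\hat U_n(\delta,x)+\tfrac12\hat q_n\delta^2.$$

We use regular conditional distributions, so these random functions are continuous in $(\delta,x)$. Dynamic programming gives $V_N(\delta,x)=\frac12\hat K_N(x+\hat q_N\delta)^2$ and

$$V_n(\delta,x)=\min_{0\le\xi\le x}\bar V_n(\delta+\hat K_n\xi,\,x-\xi), \tag{9}$$

where

$$\bar V_n(\delta,x)=\tfrac12\big(\hat q_n-a_n^2\,\mathbb E_n\hat q_{n+1}\big)\delta^2+\mathbb E_nV_{n+1}(a_n\delta,x).$$

The coefficient of $\delta^2$ is nonnegative by (8). By backward induction, $\bar V_n$ and $V_n$ are convex on $[0,\infty)^2$.

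Put $P_n=2V_n(0,1)\in(0,\hat K_n]$. The segment in (9) is contained in the segment that belongs to the state $(0,x+\hat q_n\delta)$. Therefore

$$V_n(\delta,x)\ge\tfrac12P_n(x+\hat q_n\delta)^2,\qquad\text{with equality for }\delta=0. \tag{10}$$

*Step 2: $P_n\in\mathcal L$.* We have $P_n=2\operatorname{ess\,inf}_\Theta\mathbb E_n[c(\Theta)]$. Here $\Theta$ buys one share from date $n$ on, and $c(\Theta)$ is its realized cost in the $\hat K$-model from zero deviation. By (2), $c(\Theta)$ is a combination of $\hat K_n,\dots,\hat K_N$ with nonnegative weights that depend only on the trades.

Since $P_n$ is $\mathcal F_n$-measurable, it suffices to consider shifts $h$ that are constant after $t_n$. The strategy $\Theta'=\Theta(\cdot-h)$ is admissible, and $c(\Theta')(\cdot+h)\le e^{|h|_L}c(\Theta)$. By (7),

$$P_n(\cdot+h)\le2\,\mathbb E_n[c(\Theta')(\cdot+h)]\le2e^{|h|_L}\,\mathbb E_n[c(\Theta)].$$

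Taking the essential infimum over $\Theta$ proves the claim.

*Step 3: no purchase is needed on $\{\hat K_n<K_n\}$.* On this event $n<N$ and the second term in (8) is the maximum. Lemma A.2 gives

$$a_n\,\mathbb E_n[P_{n+1}\hat q_{n+1}]\ge a_nb_n\,\mathbb E_nP_{n+1}\,\mathbb E_n\hat q_{n+1}=\hat q_n\,\mathbb E_nP_{n+1}. \tag{11}$$

Fix $H>0$ and let $\varphi(\delta)=\bar V_n(\delta,H-\hat q_n\delta)$ for $0\le\delta\le\hat K_nH$. By (10) and (11),

$$\begin{aligned}\varphi(\delta)&\ge\tfrac12\,\mathbb E_n\big[P_{n+1}\big(H+\delta(a_n\hat q_{n+1}-\hat q_n)\big)^2\big]\\&\ge\tfrac12H^2\,\mathbb E_nP_{n+1}+H\delta\,\mathbb E_n\big[P_{n+1}(a_n\hat q_{n+1}-\hat q_n)\big]\\&\ge\tfrac12H^2\,\mathbb E_nP_{n+1}=\varphi(0).\end{aligned}$$

Since $\varphi$ is convex, it is nondecreasing. So $\xi=0$ is a minimizer in (9) for every state $(\delta,x)$.

Choose the smallest minimizer at each date. The resulting $\hat J$-optimal strategy is carried by $\{\hat K=K\}$, so it has the same cost in both models. Hence $U\le\hat U$. The reverse inequality follows from $\hat J\le J$. ∎

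**Proof of Proposition 5.5.** Again consider case (b). Let $\mathbb T_n$ be the grid of mesh $2^{-n}T$. Let $\hat K^n$ and $\hat J^n$ be its effective illiquidity and the corresponding cost.

Let $S$ and $S^n$ be the Snell envelopes of $\psi=e^{-\int_0^\cdot(\rho+L^2)}/K$ on $[0,T]$ and on $\mathbb T_n$. Rounding stopping times up gives, for $t\in\mathbb T_n$,

$$0\le S_t-S^n_t\le\mathbb E_t\sup_{|u-u'|\le2^{-n}T}|\psi_u-\psi_{u'}|.$$

Thus $\hat K_t^n\to\hat K_t$ a.s. for each $t\in\bigcup_n\mathbb T_n$.

Let $\Theta\in\mathcal A(x)$ be carried by a fixed grid $\mathbb T_j$. For $n\ge j$, Proposition 5.4 shows that the value of the original problem on $\mathbb T_n$ is at most $\hat J^n(\delta,\Theta)$. As $\hat K^n\le K$, dominated convergence gives

$$U(\delta,x)\le\lim_n\hat J^n(\delta,\Theta)=\hat J(\delta,\Theta).$$

Take the infimum over $\Theta$ and $j$, and apply Lemma A.1 to $\hat K$. This yields $U\le\hat U$, and hence equality. ∎

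**Proof of Proposition 5.6.** Let $f=K-\hat K\ge0$. By (2),

$$J(\delta,\Theta)-\hat J(\delta,\Theta)\ge\frac{\alpha_T}2\,\mathbb E\int f_s\,\Theta([s,T])\,d\Theta_s.$$

For $\varepsilon>0$, the set $\{s:\Theta([s,T])<\varepsilon\}$ has $\Theta$-mass at most $\varepsilon$. Consequently

$$\mathbb E\int f\,d\Theta\le\varepsilon\,\mathbb E\sup K+\frac{2}{\varepsilon\alpha_T}\big(J(\delta,\Theta)-\hat J(\delta,\Theta)\big). \tag{12}$$

Let $(\Theta^n)$ be a minimizing sequence for $J$. Because $U=\hat U$ and $\hat J\le J$, it is also minimizing for $\hat J$, and the difference of the two costs tends to zero. By (12), $\mathbb E\int f\,d\Theta^n\to0$.

Let $\Theta^*$ be a limit provided by (F1). Lemmas 5.3 and A.1 show that $\Theta^*$ minimizes $\hat J$. Since $f$ is continuous and bounded by $\sup K$, we also have $\mathbb E\int f\,d\Theta^*=0$. Hence $J(\delta,\Theta^*)=\hat J(\delta,\Theta^*)=U(\delta,x)$.

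Every minimizer of $J$ minimizes $\hat J$. Strict convexity of $\hat J$ therefore gives uniqueness. ∎

**Proof of Proposition 5.7.** Suppose that $\hat K_0=\kappa$. Since $U=\hat U$, both models have the same function $G$, so (3) holds with $\hat J$ in place of $J$. Convexity of $\hat J$ then makes $G$ convex. A convex nondecreasing function has the shape required by Lemma 4.2.

Suppose that $\hat\kappa:=\hat K_0<\kappa$. For $0<\xi<y$,

$$\begin{aligned}U(1,y)=\hat U(1,y)&\le\hat U(1+\hat\kappa\xi,y-\xi)+\big(1+\tfrac{\hat\kappa}2\xi\big)\xi\\&<U(1+\kappa\xi,y-\xi)+\big(1+\tfrac\kappa2\xi\big)\xi .\end{aligned}$$

Thus $Br$ is empty. ∎

## C Proof of Theorem 7.1

For a concave function $w$ on $[0,\infty)$ and $\kappa>0$, define

$$g_\kappa w(r)=\frac{w(r)+r^2/(2\kappa)}{(1+r/\kappa)^2},\qquad \Gamma_\kappa w(r)=(\kappa+r)w'(r)-2w(r)+r .$$

Then $(g_\kappa w)'=\kappa^2(\kappa+r)^{-3}\Gamma_\kappa w$. In the sense of distributions, $(\Gamma_\kappa w)''=(\kappa+r)w'''$. So, for $w\in C^1$, the function $\Gamma_\kappa w$ is convex exactly when $w'$ is. All our functions $w$ grow at most linearly, and we set $g_\kappa w(\infty)=\kappa/2$.

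If $v=U(\cdot,1)$, then $G(z)=g_\kappa v(r)$ with $z=r/(\kappa+r)$. On a grid, let $w(r)$ be the least cost of buying one share from deviation $r$ without trading at the first date. Then

$$g_\kappa v(r)=\min_{r'\in[r,\infty]}g_\kappa w(r'). \tag{13}$$

Let $\mathcal R$ be the class of concave $C^1$ functions $v:[0,\infty)\to(0,\infty)$ whose derivative is convex, Lipschitz and $(0,1]$-valued. With $v''$ denoting the right derivative of $v'$, put

$$\Lambda[v]=v'(0)(1-v'(0))+2v(0)v''(0),\qquad k[v](r)=\frac{2v(r)-r}{v'(r)}-r .$$

Direct calculation gives

$$\Gamma_\kappa v=v'\,(\kappa-k[v]),\qquad k[v]'=-\frac{\lambda}{(v')^2},\qquad \lambda:=v'(1-v')+(2v-r)v''. \tag{14}$$

Moreover, $\lambda(0)=\Lambda[v]$ and $d\lambda=(2v-r)\,dv''$.

**Lemma C.1** (Single crossing). Let $v\in\mathcal R$ with $\Lambda[v]\ge0$. If $\Gamma_1v(r_0)\le0$, then $\Gamma_1v\le0$ on $[0,r_0]$.

*Proof.* We have $k[v](r_0)\ge1$, so $2v(r_0)>r_0$. By concavity, $2v(r)>r$ on $[0,r_0]$. Since $v''$ is nondecreasing, $\lambda\ge\Lambda[v]\ge0$ there. Thus $k[v]$ is nonincreasing on $[0,r_0]$ and stays at least $1$. ∎

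If such a $v$ is a value function for $\kappa=1$, then $\Gamma_1v\ge0$, because $G$ is nondecreasing. By the lemma, the zeros of $\Gamma_1v$ form an initial interval, possibly empty. Lemma 4.2 then gives WR-BR structure. Multiplying $\delta$ and $K$ by a constant multiplies all costs by that constant, so in model (6) it suffices to treat initial value $1$.

*One waiting period.* Let $t<t'$, $a=\alpha_{t'}/\alpha_t$ and $R=K_{t'}/K_t$. Let $v$ be the normalized value function at $t'$. Waiting from $t$ until $t'$ costs

$$w(r)=\mathbb E[R\,v(ar/R)]. \tag{15}$$

If $v\in\mathcal R$, then $w\in\mathcal R$, and

$$w(0)=\mathbb E[R]\,v(0),\qquad w'(0)=av'(0),\qquad w''(0)=a^2\,\mathbb E[1/R]\,v''(0).$$

With $p=v'(0)$ and $\chi=\mathbb E[R]\,\mathbb E[1/R]$, it follows that

$$\Lambda[w]=ap\,\big[1-ap-a\chi(1-p)\big]+a^2\chi\,\Lambda[v]. \tag{16}$$

In model (6), $\chi=\exp\int_t^{t'}\sigma^2$. The square bracket is nondecreasing in $p$, and $p\ge\alpha_T/\alpha_{t'}$. At $p=\alpha_T/\alpha_{t'}$, the bracket has the sign of $\Phi(t)-\Phi(t')$, where

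$$\Phi(t)=e^{\int_0^t\sigma^2}(\alpha_t-\alpha_T).$$

Condition (i) says precisely that $\Phi$ is nonincreasing.

*Cases (i) and (ii) on a grid.* We show by backward induction that the normalized value functions satisfy $v\in\mathcal R$ and $\Lambda[v]\ge0$. In case (ii) we also show $\Gamma_1v(0)=0$. At time $T$ we have $v(r)=r+\frac12$, and all these properties hold.

Assume them at $t'$, and let $t$ be the preceding date. The function $\Gamma_1w$ is convex. It is positive for large $r$, because $w'\le a<1$.

In case (i), (16) gives $\Lambda[w]\ge0$. By Lemma C.1, the set $\{\Gamma_1w\le0\}$ is empty or an interval $[0,r^*]$. In case (ii), $\Gamma_1w(0)=p(a-\mathbb ER)\le0$, so this set is an interval $[0,r^*]$ by convexity.

By (13), the value function $\tilde v$ at $t$ is $C^1$ and satisfies $\Gamma_1\tilde v=(\Gamma_1w)^+$. This is convex, so $\tilde v'$ is convex. In case (ii) it also follows that $\Gamma_1\tilde v(0)=0$.

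If $r^*>0$, then $\tilde v=w$ on $[r^*,\infty)$, while on $[0,r^*]$

$$\tilde v(r)=\tfrac{\tilde p}2(1+r)^2-\tfrac12r^2 \tag{17}$$

for some $\tilde p$. Thus $\tilde v\in\mathcal R$ and $\Lambda[\tilde v]=0$.

Otherwise $\tilde v=w$, which settles case (i). In case (ii) we then have $\Gamma_1w\ge0=\Gamma_1w(0)$. So $k[w]$ is maximal at $0$, and (14) gives $\Lambda[w]\ge0$.

*Cases (i) and (ii) in continuous time.* By Lemma A.1, grid value functions $v_n$ decrease to $v$. From $\Lambda[v_n]\ge0$ we get

$$|v_n''|\le|v_n''(0)|\le\frac1{8v(0)}.$$

Hence $v_n'\to v'$ locally uniformly, and $v\in\mathcal R$. Convexity of the derivatives gives $v''(0)\ge\limsup v_n''(0)$. Therefore $\Lambda[v]\ge0$.

*Case (iii).* Waiting from $t<T$ until $T$ costs $w(r)=Ar+e/2$, where $A=\alpha_T/\alpha_t$ and $e=\mathbb E[K_T/K_t]\le A$. Then $\Gamma_1w(r)=A-e+(1-A)r>0$ for $r>0$. By induction, $w$ is the value function on every grid, and hence in continuous time. So $G$ is strictly increasing. ∎

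## D Proofs for the counterexamples

**Lemma D.1** (Creating a second wait region). Let $w\in\mathcal R$ with $\Lambda[w]<0$. There are $\kappa\in(0,\max k[w])$ and $r_1\in(0,\infty)$ such that $g=g_\kappa w$ satisfies

$$g(0)<\min_{[r_1,\infty]}g<\min\{g(r_1),\kappa/2\}. \tag{18}$$

*Proof.* Since $w''(0)<0$, we have $w'(\infty)<1$, and so $k[w](r)\to-\infty$. By (14), $k[w]'(0)>0$. Hence $k[w]$ attains its maximum $\kappa_1>k[w](0)>0$ at some $r_1>0$.

The function $g_{\kappa_1}w$ is nondecreasing, and it is smaller at $0$ than at $r_1$. As $\kappa\uparrow\kappa_1$, $g_\kappa w$ converges to it uniformly on $[0,\infty]$. This gives the first inequality for $\kappa$ slightly below $\kappa_1$. The second holds because $g'(r_1)<0$ and $g'(r)>0$ for large $r$. ∎

**Proof of Theorem 7.2.** Choose $0<s_0<s_1<T$ with $\bar\sigma^2(1-e^{-\rho(T-s_1)})>\rho$, and put $A=e^{-\rho(T-s_1)}$. We define the coefficients backwards in three steps.

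*Step 1: the interval $[s_1,T]$.* Take $\sigma=0$ and a constant $\mu>-\rho$. Let $v$ be the normalized value function at $s_1$. By Appendix C, $v\in\mathcal R$.

Consider a strategy that buys one share from zero deviation, and let $D_{T+}$ be the deviation after its last trade. Integration by parts gives, pathwise,

$$2\cdot\text{cost}=\frac{D_{T+}^2}{K_T}+(2\rho+\mu)\int_{s_1}^T\frac{D_t^2}{K_t}\,dt,\qquad 1=\frac{D_{T+}}{K_T}+(\rho+\mu)\int_{s_1}^T\frac{D_t}{K_t}\,dt .$$

By the Cauchy–Schwarz inequality, the cost is minimal when $D_t=\frac{\rho+\mu}{2\rho+\mu}D_{T+}$ on $(s_1,T]$. This path is produced by an admissible strategy with a positive initial block.

Hence $G$ is constant near $0$, and $v$ has the form (17) near $0$. In particular $\Lambda[v]=0$ and

$$A\le p:=v'(0)=2v(0)\le e^{\mu(T-s_1)},$$

where the upper bound comes from buying everything at $T$. So $p\to A$ as $\mu\downarrow-\rho$.

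*Step 2: the interval $[s_0,s_1)$.* Take $\sigma=\bar\sigma$ and $\mu=-\rho-\bar\sigma^2/A$. For $t\in[s_0,s_1)$, let $w_t$ be the function (15) with $t'=s_1$. We show that $\Gamma_1w_t\ge0$.

Fix $r$ and put $f(u)=v'(are^{-u})$. Applying $\Gamma_1v\ge0$ at the point $ar/R$ gives

$$\Gamma_1w_t(r)\ge\mathbb E[(a-R)f(\log R)]+(1-a)r .$$

We have $f\ge A$. Also $f$ is $1$-Lipschitz, since convexity of $v'$ implies $0\le-xv''(x)\le v'(0)-v'(x)\le1$.

The variable $\log R$ is Gaussian with variance $\varsigma=\bar\sigma^2(s_1-t)$. Therefore

$$\mathbb E[Rf(\log R)]=\mathbb E[R]\ \mathbb Ef(\log R+\varsigma)\le\mathbb E[R]\,\big(\mathbb Ef(\log R)+\varsigma\big).$$

Since $a=e^{\varsigma/A}\,\mathbb ER$, we obtain

$$\Gamma_1w_t(r)\ge\mathbb E[R]\,\big((e^{\varsigma/A}-1)A-\varsigma\big)\ge0.$$

By backward induction on grids and Lemma A.1, waiting until $s_1$ is optimal. So $w:=w_{s_0}$ is the normalized value function at $s_0$.

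The function $\Phi$ is strictly increasing on $[s_0,s_1]$. By (16), $\Lambda[w]<0$ once the drift in Step 1 is close enough to $-\rho$. Fix such a drift, and take $\kappa$ and $r_1$ from Lemma D.1. Since $\Gamma_1w\ge0$, we have $\kappa<\max k[w]\le1$.

*Step 3: the interval $[s_0-\varepsilon,s_0)$.* For $0<\varepsilon<s_0$, take $\sigma=0$ and $\mu=\varepsilon^{-1}\log(1/\kappa)$. At earlier times set $\mu=\sigma=0$. Start the problem at $s_0-\varepsilon$ with illiquidity $\kappa$, so that $K_{s_0}=1$.

Let $U_0$ be the value function at $s_0$, and put

$$\bar G_\varepsilon(\zeta)=\tfrac\kappa2\zeta^2+U_0(e^{-\rho\varepsilon}\kappa\zeta,\,1-\zeta).$$

This is the cost of buying a block $\zeta$ at once, waiting until $s_0$, and continuing optimally. As $\varepsilon\to0$, $\bar G_\varepsilon(\zeta)$ converges uniformly to $g_\kappa w(\kappa\zeta/(1-\zeta))$.

By (18), there are $0<z_1<z_2<1$ and $\gamma>0$ such that, for small $\varepsilon$,

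$$\bar G_\varepsilon(0)<\min_{[z_1,1]}\bar G_\varepsilon,\qquad \bar G_\varepsilon(z_2)<\min\{\bar G_\varepsilon(z_1),\ \kappa/2-\gamma\}. \tag{19}$$

Now take any strategy that buys one share from zero deviation, and measure time from $s_0-\varepsilon$. Put $\zeta=\Theta([0,\varepsilon))$ and $I=\int_{[0,\varepsilon)}s\,d\Theta_s$. On $[0,\varepsilon)^2$ the kernel in (2) is at least $\kappa(1-\rho(s+t))$. The purchases before $s_0$ thus cost at least $\kappa\zeta^2/2-\kappa\rho I$. The deviation at $s_0$ is at least $e^{-\rho\varepsilon}\kappa(\zeta+\mu I)$.

By the slope bound for $U_0$, the total cost conditional on $\mathcal F_{s_0}$ is at least

$$\bar G_\varepsilon(\zeta)+\kappa I\big(e^{-\rho T}\mu(1-\zeta)-\rho\big).$$

If the last bracket is negative, then $\zeta>1-\rho e^{\rho T}/\mu$. For small $\varepsilon$, the purchases before $s_0$ alone then cost more than $\kappa/2-\gamma$. With (3) and (19), it follows that

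$$G(z)=\min_{[z,1]}\bar G_\varepsilon\qquad\text{for }z\le z_2.$$

By (19), $G(0)<G(z_1)$ and $G$ is constant on a right neighbourhood of $z_1$. Lemma 4.2 shows that WR-BR structure fails. ∎

**Proof of Proposition 7.3.** Let the deviation decay by the factor $1/2$ in each period.

*Step 1: a three-date model with a kink.* If $K=1$ at the last two dates, (13) gives the value function

$$v(r)=\tfrac38(1+r)^2-\tfrac12r^2\quad(r\le1),\qquad v(r)=\tfrac12(1+r)\quad(r\ge1).$$

Now let $K=R$ at both of these dates, where $R$ equals $1$ or $20$ with equal probability and is revealed at the first of them. Formula (16), with $a=1/2$, $p=3/4$ and $\chi>5$, gives $\Lambda[w]<0$.

At the preceding date, let $K$ be the number $\kappa$ from Lemma D.1. By (18), the convex function $\Gamma_\kappa w$ is first positive, then negative, then positive. Moreover, the flat piece of the right side of (13) begins at a positive point where $\Gamma_\kappa w>0$. The derivative of the three-date value function jumps down at this point.

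Let $u(r)$ be this value function at deviation $r/2$, and let $r_0>0$ be the location of the kink of $u$. Put $\Gamma_-=\Gamma_1u(r_0-)$ and $\Delta=\Gamma_--\Gamma_1u(r_0+)>0$.

*Step 2: many kinks.* Add an initial date with $K_0=1$, and reveal one of $n+1$ scenarios at the next date.

In scenario $j\in\{1,\dots,n\}$, which has probability $\varepsilon$, use the model of Step 1 with $K$ multiplied by $c_j=1+\varepsilon z_j/r_0$. Here $z_j$ is defined by

$$\tfrac78z_j+n\Gamma_-=\big(j-\tfrac13\big)\Delta .$$

The cost in this scenario is $u_j(r)=c_ju(r/c_j)$.

In the remaining scenario, let $K$ take the successive values $4c,2c,c$, where $c=(1+7r_0)/8$. By (2), buying at the last date is then optimal. The cost is $u_0(r)=r/8+c/2$, and $\Gamma_1u_0(r)=\frac78(r-r_0)$.

Waiting at the initial date costs $w_\varepsilon=(1-n\varepsilon)u_0+\varepsilon\sum_{j\ge1}u_j$. For $z\notin\{z_1,\dots,z_n\}$, as $\varepsilon\to0$,

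$$\varepsilon^{-1}\Gamma_1w_\varepsilon(r_0+\varepsilon z)\longrightarrow\tfrac78z+n\Gamma_--\Delta\,\#\{j:z_j<z\},$$

boundedly on compact sets. The limit jumps from $2\Delta/3$ to $-\Delta/3$ at each $z_j$. Let $F$ be its primitive with $F(0)=0$. The numbers $m_j=\min_{z\ge z_j}F(z)$ satisfy $m_j<F(z_j)$ and $m_1<\dots<m_n$.

Integrating, we see that

$$\varepsilon^{-2}(1+r_0)^3\big(g_1w_\varepsilon(r_0+\varepsilon z)-g_1w_\varepsilon(r_0)\big)\longrightarrow F(z)$$

locally uniformly. The functions $\Gamma_1u_j$ are uniformly bounded below, since $u_j'\ge1/8$ and $u_j(r)\le r/8+\text{const}$. Hence $g_1w_\varepsilon$ is increasing on $[r_0+C\varepsilon,\infty)$ for some $C$ independent of $\varepsilon$.

For small $\varepsilon$, the right side of (13) is therefore constant near each point $r_0+\varepsilon z_j$, and it takes $n$ distinct values at these points. By Lemma 4.2, they correspond to $n$ distinct components of $Br$. ∎
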